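\documentclass[11pt,reqno]{amsart}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\rmd{\mathrm d}
\def\bbR{\mathbb R}
\def\bbZ{\mathbb Z}
\def\bbC{\mathbb C}
\def\sfD{\mathsf D}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Gabor Phase Retrieval on Power Lattices with Two Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which power lattices $a\mathbb Z^\mu\times b\mathbb Z^\nu$, with
independent exponents in time and frequency, do Gabor phase retrieval on
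$L^2(\mathbb R)$. We give a complete answer off the hyperbola
$1/\mu+1/\nu=2$. Uniqueness fails if $1/\mu+1/\nu<2$ or if one exponent is
an integer. In the remaining cases it holds for all $a,b>0$, even if the
gaps in one coordinate tend to infinity, except for the pairs
$(1/2,1/2),(1/2,3/2),(1/2,5/2),\ldots$ and their transposes. For these
pairs we find the exact arithmetic condition on $a,b$. On the hyperbola
the lattices have finite density, and for noninteger exponents they give
uniqueness when $a^{1/\mu}b^{1/\nu}$ is small, but not when it is large.
For all noninteger exponents we also find the exact order of growth below
which an entire function is determined by its modulus on the lattice.
Apart from the arithmetic exceptions this order is $1/\mu+1/\nu$, the same
as when the phases are known.
\end{abstract}

\maketitle

\section{Introduction and main results}

This paper asks how far dense sampling in time can make up for sparse
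sampling in frequency when only Gabor magnitudes are measured. We answer
the question for the lattices $a\bbZ^\mu\times b\bbZ^\nu$, where
$a,b,\mu,\nu>0$ and
\[
 \bbZ^\nu:=\{\pm n^\nu:\ n=0,1,2,\ldots\}.
\]
The trade-off is governed by $1/\mu+1/\nu$. Integer exponents are always
obstructed, and a second obstruction occurs along a sequence of
half-integer exponents.

Let $\varphi(x)=e^{-\pi x^2}$. The Gabor transform of $f\in L^2(\bbR)$ is
\[
 V_\varphi f(t,\omega)=\int_\bbR f(x)\varphi(x-t)e^{-2\pi ix\omega}\,\rmd x .
\]
A set $\Lambda\subset\bbR^2$ \emph{does Gabor phase retrieval} if the
restriction of $|V_\varphi f|$ to $\Lambda$ determines each
$f\in L^2(\bbR)$ up to a unimodular constant.

Ordinary lattices never have this property \cite{AW}. Grohs and Liehr
\cite{GL} found that $a\bbZ^{1/2}\times b\bbZ^{1/2}$ has it for small
$a,b$. Chen, Lu and Sun \cite{CLS} then settled the case $\mu=\nu$:
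uniqueness holds for $\nu<1$, $\nu\ne1/2$, it fails for $\nu\ge1$, and at
$\nu=1/2$ it depends on the arithmetic of $a^2$ and $b^2$.

We call $a\bbZ^\mu\times b\bbZ^\nu$ \emph{resonant} if
\[
 \min\{\mu,\nu\}=\tfrac12,\qquad \max\{\mu,\nu\}\in\tfrac12+\bbZ,
 \qquad a^2/b^2\in\mathbb Q .
\]
In that case we define $\kappa>0$ by $a^2=\kappa p$, $b^2=\kappa q$, where
$p,q$ are coprime positive integers.

\begin{theorem}\label{thm:main}
Let $\Lambda=a\bbZ^\mu\times b\bbZ^\nu$.
\begin{enumerate}
\item[(i)] If $1/\mu+1/\nu<2$, or if $\mu$ or $\nu$ is an integer, then
$\Lambda$ does not do Gabor phase retrieval.
\item[(ii)] Let $1/\mu+1/\nu>2$ and $\mu,\nu\notin\bbZ$. If $\Lambda$ is
not resonant, then it does Gabor phase retrieval. If $\Lambda$ is resonant,
then it does so if and only if $\kappa\le1$.
\end{enumerate}
\end{theorem}

Above the hyperbola, failure therefore has a geometric description.

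\begin{corollary}\label{cor:main}
Let $1/\mu+1/\nu>2$. Then $a\bbZ^\mu\times b\bbZ^\nu$ fails to do Gabor
phase retrieval if and only if it is contained in $a\bbZ\times\bbR$, in
$\bbR\times b\bbZ$, or in $s\bbZ^{1/2}\times s\bbZ^{1/2}$ for some $s>1$.
\end{corollary}

For example, whatever $a$ and $b$ are, $a\bbZ^{3/5}\times b\bbZ^\nu$ does
Gabor phase retrieval exactly for $\nu\in(0,3)\setminus\{1,2\}$. For
$\nu>1$ this set misses horizontal strips of arbitrarily large width,
although each of its rows has only $O(R^{5/3})$ points in a disk of radius
$R$.

The only pair of equal exponents on the hyperbola is $(1,1)$, where no
choice of scales gives uniqueness. Most other points of the hyperbola
behave differently.

\begin{theorem}\label{thm:critical}
Let $1/\mu+1/\nu=2$ and $\mu,\nu\notin\bbZ$. There is $c_\mu>0$ such that
$a\bbZ^\mu\times b\bbZ^\nu$ does Gabor phase retrieval if
$a^{1/\mu}b^{1/\nu}<c_\mu$. It does not if $a^{1/\mu}b^{1/\nu}>2$.
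\end{theorem}

Thus, for small $a$, the product $a\bbZ^{3/4}\times a\bbZ^{3/2}$ gives
uniqueness with $O(R^2)$ samples in the disk of radius $R$ about the
origin. We do not determine the best constants in
Theorem~\ref{thm:critical}. The range between its two bounds is the only
part of the classification that remains open.

The number $2$ in these theorems is the order of growth of Fock functions.
The next result treats all orders.

\begin{theorem}\label{thm:order}
Let $\mu,\nu\notin\bbZ$. Put $\rho^*=2$ if $a\bbZ^\mu\times b\bbZ^\nu$ is
resonant, and $\rho^*=1/\mu+1/\nu$ otherwise. If $F,G$ are entire functions
of order less than $\rho^*$ and
\[
 |F(am^\mu+ibn^\nu)|=|G(am^\mu+ibn^\nu)|,\qquad m,n\ge1,
\]
then $G=cF$ with $|c|=1$. This is false for functions of order at most
$\rho^*$, even if the moduli agree on all of $a\bbZ^\mu+ib\bbZ^\nu$.
\end{theorem}

The lattice is the zero set of an entire function of order $1/\mu+1/\nu$.
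Outside the resonant case, losing the phases therefore costs nothing in the
order of growth. This is new also for $\mu=\nu$. For $1/2<\nu<1$,
\cite[Lemma~5.2]{CLS} covers order two and finite type, whereas
Theorem~\ref{thm:order} covers every order below $2/\nu$.

Some cases of Theorem~\ref{thm:main} with $\mu\ne\nu$ follow from earlier
work. The counterexamples are the known ones from \cite{AW,CLS}. If
$\mu<1/2$, or if $\mu=1/2$ and $a<1$, the samples on a row determine the
modulus on the whole row \cite[Section~3]{CLS}. One can then apply Liehr's
theorem \cite{Liehr} that a family of parallel lines gives uniqueness
unless it lies in an equidistant family; see also
\cite{Jaming,Wellershoff}. Guan and Okoudjou \cite{GO} obtained analogues
of the result of \cite{GL} for windows with other rates of decay.
Uniqueness sets of finite density were built by perturbation in \cite{GLR},
and uniformly discrete ones by a probabilistic argument in \cite{DGLT}.
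Neither construction applies to the products considered here.

The main difficulty is the range $1/2\le\mu<1<\nu$. The local arguments of
\cite{CLS} take place in small zero-free disks that contain many rows and
many columns. When $\nu>1$, a disk at distance $R$ from the axes that meets
two rows may contain a positive power of $R$ zeros, so another method is
needed.

As in \cite{CLS}, nonuniqueness gives a nonconstant meromorphic function
$Q=V/U$ with $V\overline U$ real on the lattice. Section~\ref{sec:local}
provides estimates that tolerate many zeros. They require only that the
number of zeros per lattice cell be small. In Section~\ref{sec:reflection}
we show that, for a suitable real $c$, the function $Q-c$ obeys the Schwarz
reflection principle across each nearby row, up to an exponentially small
error and an aliasing factor. Reflections in three rows show that this
factor is trivial unless $\mu=1/2$. Longer compositions of reflections turn
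a high finite difference of $bn^\nu$ into a very small approximate period,
which is nonzero because $\nu\notin\bbZ$. This forces resonance and proves
Theorems~\ref{thm:critical} and~\ref{thm:order}.
Section~\ref{sec:resonant} treats resonant lattices. There we use a scaling
argument from \cite{CLS}, followed by a new argument for the endpoint
$\kappa=1$.

\section{Preliminaries}

This section fixes the notation and states the results that we quote. We
write $z=x+iy$, $F^*(z)=\overline{F(\bar z)}$, and $D(z,r)$ for an open
disk. Squares are closed and have sides parallel to the axes. Put
\[
 \beta=1/\mu,\qquad\gamma=1/\nu,\qquad
 \Gamma=a\bbZ^\mu+ib\bbZ^\nu,\qquad
 \Gamma^+=\{am^\mu+ibn^\nu:\ m,n\ge1\}.
\]

\subsection{The Bargmann transform and real pairs}
The Fock space $F^2(\bbC)$ consists of the entire functions that are square
integrable against $e^{-\pi|z|^2}\rmd x\,\rmd y$. Its elements satisfy
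$|F(z)|\le\|F\|e^{\pi|z|^2/2}$. The Bargmann transform
$\mathcal B:L^2(\bbR)\to F^2(\bbC)$ is unitary, and
\[
 |V_\varphi f(x,-y)|=2^{-1/4}e^{-\pi|z|^2/2}|\mathcal Bf(z)|;
\]
see \cite[Chapter~3]{Grochenig}. Hence $a\bbZ^\mu\times b\bbZ^\nu$ does
Gabor phase retrieval exactly when the modulus on $\Gamma$ determines each
Fock function up to a unimodular constant.

We call $(U,V)$ a \emph{real pair} on a set if $U,V$ are entire, linearly
independent over $\bbC$, and $V\overline U$ is real on that set. The
following reduction is a form of \cite[Lemma~3.9]{CLS}.

\begin{lemma}\label{lem:pair}
Let $\mathcal E$ be a vector space of entire functions containing the
constants, and let $\emptyset\ne Z\subset\bbC$. The modulus on $Z$
determines each element of $\mathcal E$ up to a unimodular constant if and
only if $\mathcal E$ contains no real pair on $Z$.
\end{lemma}

\begin{proof}
Since $|U+iV|^2-|U-iV|^2=-4\Im(V\overline U)$, real pairs correspond to
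independent functions with equal moduli on $Z$. If two dependent functions
have equal moduli on $Z$ and do not differ by a unimodular factor, then one
of them is a nonzero function $U$ vanishing on $Z$. In that case $(U,1)$ is
a real pair.
\end{proof}

The map $F(z)\mapsto\overline{F(i\bar z)}$ preserves growth and the Fock
norm, and it interchanges the coordinates. \emph{We therefore assume from
now on that $\mu\le\nu$, that is, $\beta\ge\gamma$.}

\subsection{Subharmonic functions and Carlson's theorem}

\begin{proposition}[{\cite[Theorems~3.2.12--3.2.13]{Hormander},
\cite[Lemma~4.5]{CLS}}]\label{prop:compact}
\leavevmode
\begin{enumerate}
\item[(i)] Let $F\not\equiv0$ be entire with $\log|F(z)|\le\tau|z|^2+O(1)$.
Every sequence $R\to\infty$ has a subsequence along which
$R^{-2}\log|F(R\,\cdot)|$ converges in $L^1_{\mathrm{loc}}$ to a
subharmonic function $u$ with $u(0)=0$ and $u(z)\le\tau|z|^2$.
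\item[(ii)] If $u_j,u$ are subharmonic and $u_j\to u$ in
$L^1_{\mathrm{loc}}$, then $u_j\to u$ in $W^{1,1}_{\mathrm{loc}}$.
Moreover, $\limsup_j\sup_K(u_j-f)\le\sup_K(u-f)$ for every compact $K$ and
every continuous $f$ on $K$.
\end{enumerate}
\end{proposition}

The next statement is a consequence of the Phragm\'en--Lindel\"of
principle.

\begin{proposition}[{\cite[Lemma~4.6]{CLS}}]\label{prop:sector}
A subharmonic function on $\bbC$ that is bounded above by
$C_1+C_2(|x|-|y|)^2$ is constant.
\end{proposition}

\begin{proposition}[{Carlson; \cite[Theorem~9.2.1]{Boas}}]\label{prop:carlson}
Let $f$ be holomorphic in $\Re s>0$ and continuous in $\Re s\ge0$, with
$|f(s)|\le Ce^{c|s|}$ for some $c<\pi$. If $f(m)=0$ for $m=1,2,\ldots$,
then $f\equiv0$.
\end{proposition}

\subsection{Finite differences}
Let $\sfD$ be the forward difference in $n$, and let
$(s)_k=s(s-1)\cdots(s-k+1)$. The mean value theorem gives
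\begin{equation}\label{eq:diff}
 \sfD^kn^s=(s)_k\,n^{s-k}\bigl(1+O(1/n)\bigr),\qquad n\to\infty .
\end{equation}

\section{Local estimates for entire functions}\label{sec:local}

In this section, we prove three lemmas that do not involve the lattice. The
first says that near most points an entire function is an exponential times
a factor of controlled size. Its proof is the contact-set argument of
Alexandrov, Bakelman and Pucci, with sliding paraboloids as in
\cite{Savin}. Unlike \cite[Lemma~4.2]{CLS}, it loses no logarithm, which
matters for Theorem~\ref{thm:critical}.

\begin{lemma}\label{lem:contact}
Let $S$ be a square and $\rho,\eta>0$. There is $A=A(S,\rho,\eta)$ with the
following property. Let $F\not\equiv0$ be entire with
$\log|F(z)|\le\tau|z|^\rho+O(1)$, where $\tau>0$. Let $R$ be sufficiently
large and put $M=A\tau R^{\rho-2}$. Then every $z_0\in RS$ outside a set of
area at most $\eta R^2$ satisfies $F(z_0)\ne0$ and, with
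$\lambda_F=F'(z_0)/F(z_0)$,
\[
 |\lambda_F|\le MR,\qquad
 |F(z_0+\zeta)|\le|F(z_0)e^{\lambda_F\zeta}|\,e^{M|\zeta|^2}
 \quad(|\zeta|\le R).
\]
\end{lemma}

\begin{proof}
Choose $t$ with $S\subset D(0,t-2)$. Let $S'$ consist of the points of $S$
at distance at least $2\delta$ from $\partial S$, where $0<\delta\le1/4$ is
so small that $|S\setminus S'|\le\eta$. Put
$u(z)=\log|F(Rz)|/(\tau R^\rho)$ and fix $z_1$ with $F(z_1)\ne0$. For large
$R$ we have $u(z_1/R)\ge-1$, and $u\le A_1:=(3t)^\rho+1$ on $D(0,3t)$. By
the submean inequality, the integral of $A_1-u$ over $D(z_1/R,2t)$ is at
most $4\pi t^2(A_1+1)$. Hence every disk $D(\xi,\delta)$ with $\xi\in S$
contains a point where
\[
 u\ge A_1-A\delta^2,\qquad A:=4t^2(A_1+1)\delta^{-4}.
\]

Let $\xi\in S'$, and let $z$ maximize $u(z)-A|z-\xi|^2$ on
$\overline{D(0,t)}$. The maximum is at least $A_1-2A\delta^2$, so
$|z-\xi|\le\sqrt2\delta$ and $z\in S$. Let $\mathcal C\subset S$ be the
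compact set of all these maximizers, as $\xi$ ranges over $S'$. Near
$z\in\mathcal C$ the function $u$ is harmonic. We have
$\nabla u(z)=2A(z-\xi)$, and the Hessian at $z$ has eigenvalues $\pm s$
with $0\le s\le2A$. The map $z\mapsto z-\nabla u(z)/(2A)$ thus sends
$\mathcal C$ onto $S'$, and its Jacobian on $\mathcal C$ is
$1-s^2/(4A^2)\in[0,1]$. The area formula gives $|\mathcal C|\ge|S'|$.

For $z\in\mathcal C$ we have $|\nabla u(z)|\le A$, and maximality gives
\[
 u(z+\zeta)\le u(z)+\nabla u(z)\cdot\zeta+A|\zeta|^2,\qquad|\zeta|\le1 .
\]
After rescaling, these are the required bounds at $z_0=Rz$.
\end{proof}

The second lemma is a version for strips of Cartan's estimate
\cite[Lecture~11]{Levin}.

\begin{lemma}\label{lem:strip}
There is an absolute constant $C_0$ with the following property. Let $r>0$
and $T\ge2$. Let $f_1,f_2,f_3$ be entire, with $|f_j|\le e^T$ on
$|\zeta|\le9r$ and $\max_{|\zeta|\le r}|f_j|\ge e^{-T}$. Then every
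interval $I$ of length $r$ contains an interval $I'$ of length $r/(C_0T)$
such that
\[
 |f_j(\zeta)|\ge e^{-C_0T},\qquad
 \Bigl|\frac{f_j'}{f_j}(\zeta)\Bigr|\le\frac{C_0T\log T}{r}
 \qquad(|\zeta|\le4r,\ \Re\zeta\in I',\ j=1,2,3).
\]
\end{lemma}

\begin{proof}
We may take $r=1$. All constants in this proof are absolute. Let $f$ be one
of the three functions, and choose $|\zeta_0|\le1$ with
$|f(\zeta_0)|\ge e^{-T}$. Jensen's formula on $D(\zeta_0,8)$ shows that $f$
has $n\le CT$ zeros $\zeta_1,\ldots,\zeta_n$ in $D(0,6)$. In that disk
write $f=e^H\prod_l(\zeta-\zeta_l)$. The product has modulus at least one
on $|\zeta|=7$, so $\Re H\le T$ by the maximum principle. Also
$\Re H(\zeta_0)\ge-CT$. Harnack's inequality gives $|\Re H|\le CT$ on
$|\zeta|\le5$, and hence $|H'|\le CT$ on $|\zeta|\le4$.

Place a unit mass at the real part of each of these zeros, for all three
functions. By the weak type inequality for the Hardy--Littlewood maximal
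function, there is $x$ in the middle half of $I$ such that $[x-t,x+t]$ has
mass at most $C_1Tt$ for every $t>0$. Here we take $C_1\ge1$. Order the
zeros of $f$ by $|\Re\zeta_l-x|$. Then $|\Re\zeta_l-x|\ge l/(C_1T)$. If
$|\Re\zeta-x|\le1/(2C_1T)$, it follows that
$|\zeta-\zeta_l|\ge l/(2C_1T)$, so
\[
 \prod_{l}|\zeta-\zeta_l|\ge\frac{n!}{(2C_1T)^n}\ge e^{-2C_1T},
 \qquad\sum_{l}\frac1{|\zeta-\zeta_l|}\le CT\log T .
\]
Together with the bounds on $H$, this proves the lemma.
\end{proof}

The third lemma is a local form of the sampling theorem. We use the
familiar device of a Gaussian multiplier.

\begin{lemma}\label{lem:small}
Let $L\in\{\frac12,\frac32,\ldots\}$. Let $E$ be holomorphic near the
square $|\Re s|,|\Im s|\le L$. Suppose that $E$ vanishes at the integers in
the square and that $|E(s)|\le e^{T+2|\Im s|}$ on the square. Then
$|E(s)|\le4e^{T-L/3}$ for $|s|\le L/20$.
\end{lemma}

\begin{proof}
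For $s=\sigma+it$ on the boundary of the square,
$|\sin\pi s|\ge e^{\pi|t|}/4$. There we obtain
\[
 \Bigl|\frac{E(s)e^{-s^2/(2L)}}{\sin\pi s}\Bigr|
 \le4\exp\Bigl(T-\frac{|t|}2-\frac{\sigma^2}{2L}\Bigr)\le4e^{T-L/2}.
\]
The quotient is holomorphic, so the last bound holds inside as well. For
$|s|\le L/20$ we have
$|e^{s^2/(2L)}\sin\pi s|\le e^{L/800+\pi L/20}\le e^{L/6}$.
\end{proof}

\section{Approximate reflection across the rows}\label{sec:reflection}

In this section, we show that a real pair of small growth can exist only on
a resonant lattice. Theorems~\ref{thm:critical} and~\ref{thm:order} are
then deduced. For a real pair we write
\[
 Q=V/U,\qquad W=UV'-U'V\not\equiv0 .
\]

\begin{proposition}\label{prop:local}
Let $\mu\le\nu$ be nonintegers, and let $(U,V)$ be a real pair on
$\Gamma^+$ with $\log(|U(z)|+|V(z)|)\le\tau|z|^\rho+O(1)$, where
$\rho,\tau>0$.
\begin{enumerate}
\item[(i)] If $\rho=\beta+\gamma=2$, then $\tau a^\beta b^\gamma\ge c'_\mu$,
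where $c'_\mu>0$ depends only on $\mu$.
\item[(ii)] If $\rho<\beta+\gamma$, then the lattice is resonant and
$\rho\ge2$.
\item[(iii)] If $\rho=2<\beta+\gamma$, then, as $R\to\infty$, the functions
\[
 \dist\Bigl(\frac1R\frac{Q''}{Q'}(Rz),\
 \frac{2\pi iz}{\kappa}\bigl(\bbZ\setminus\{0\}\bigr)\Bigr)
 \quad\text{and}\quad
 \frac1{R^2}\log^+\Bigl|\frac{\Im(V\overline U)}{W}(Rz)\Bigr|
\]
tend to zero in measure on every square $S$ in the open first quadrant.
\end{enumerate}
\end{proposition}

\begin{proof}
We call the lines $x=am^\mu$ \emph{columns} and the lines $y=y_n:=bn^\nu$
\emph{rows}, and we identify each with its coordinate. The function
$\phi(z)=(z/a)^\beta$, defined for $\Re z>0$, takes integer values at the
columns.

Fix a square $S$ in the open first quadrant and $0<\eta<|S|/2$. For (i) and
(ii), take $S=[1,2]^2$ and $\eta=1/4$. Constants denoted by $C$ depend only
on $\mu,\nu,\rho,S,\eta$. The symbols $O$ and $o$ refer to $R\to\infty$;
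they may depend on all the fixed data, but not on the point $z_0$ below. We
always assume that $R$ is large.

Cauchy's estimate gives $\log|W(z)|\le3\tau|z|^\rho+O(1)$. Apply
Lemma~\ref{lem:contact} to $U$ and $W$, with $M=3A\tau R^{\rho-2}$. Let
$z_0=X+iY\in RS$ be any point outside the two exceptional sets, whose total
area is at most $2\eta R^2$.

Let $k$ be the least integer with $k\gamma>2\beta$. In case (i) put
$K=10^4\,2^{k+1}$. In cases (ii) and (iii) put $K=R^\delta$, where
$0<\delta<\min\{\gamma,\beta+\gamma-\rho\}$. Define
\begin{gather*}
 h=1/\phi'(X)=\mu a^\beta X^{1-\beta},\qquad d=\nu b^\gamma Y^{1-\gamma},\\
 r=Kd,\qquad r_1=r/1000,\qquad N=r/h,\qquad T=Mr^2+\log^2R .
\end{gather*}
Then $r=o(R)$. In $D(z_0,9r)$, consecutive columns are $(1+o(1))h$ apart
and consecutive rows are $(1+o(1))d$ apart. The number $N$ is comparable to
$KR^{\beta-\gamma}$. This is a positive power of $R$, because
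$\gamma<1<\beta<2$ in case (i). Moreover,
\begin{equation}\label{eq:TN}
 \frac TN=KMhd+\frac{\log^2R}{N}
 \le CK\tau a^\beta b^\gamma R^{\rho-\beta-\gamma}+\frac{\log^2R}N .
\end{equation}
We shall work under the assumption
\begin{equation}\label{eq:eps}
 T\le\epsilon N,
\end{equation}
where $\epsilon>0$ is small in terms of the finitely many constants $C$
below. In cases (ii) and (iii), $T/N$ is bounded by a negative power of
$R$, so \eqref{eq:eps} holds. In case (i), it holds once
$\tau a^\beta b^\gamma$ is less than a constant depending only on $\mu$. It
suffices to reach a contradiction in that situation.

We write $Z_1\approx Z_2$ if $Z_1-Z_2=O(R^{C'}e^{-N/13})$ for some fixed
$C'$, uniformly in the variables involved. A quantity whose modulus is
bounded below by a fixed power of $R$, or by $e^{-CT}$, is not
${}\approx0$.

\smallskip
\textit{Step 1. A local factorization.}
Write
\[
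 U(z_0+\zeta)=U(z_0)e^{\lambda_U\zeta}u(\zeta),\qquad
 W(z_0+\zeta)=W(z_0)e^{\lambda_W\zeta}w(\zeta).
\]
Then $u(0)=w(0)=1$, $u'(0)=0$, and $|u|,|w|\le e^{81T}$ on $|\zeta|\le9r$.
Put $\lambda=\lambda_W-2\lambda_U=Q''(z_0)/Q'(z_0)$. Since $Q'=W/U^2$,
\begin{equation}\label{eq:Qprime}
 Q'(z_0+\zeta)=Q'(z_0)e^{\lambda\zeta}\frac{w(\zeta)}{u(\zeta)^2},
 \qquad|\lambda|\le3MR .
\end{equation}

Apply Lemma~\ref{lem:strip} to $u(\zeta)$ and to $u(i\zeta)$, with
$I=\pm[r,2r]$. By \eqref{eq:eps}, the resulting intervals have length at
least $4h$. We can therefore choose a rectangle $\mathcal R$ with
$[-r,r]^2\subset\mathcal R\subset[-2r,2r]^2$ such that the vertical sides
of $z_0+\mathcal R$ lie on columns, and $|u(\zeta)|\ge e^{-CT}$ whenever
$|\zeta|\le4r$ and $\zeta$ lies on a line containing a side of
$\mathcal R$.

Take a corner of $\mathcal R$ at which $\Re(\lambda\zeta)$ is least.
Prolong the vertical side beyond this corner, by at most $2d\le r$, to a
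point $\zeta_*$ with $z_0+\zeta_*\in\Gamma^+$. Since $u(\zeta_*)\ne0$, the
value $c=Q(z_0+\zeta_*)$ is finite and real. Each point of
$\partial\mathcal R$ can be reached from $\zeta_*$ along the chosen lines
by a path of length at most $9r$ on which $\Re(\lambda\zeta)$ does not
decrease. Integrating \eqref{eq:Qprime} along this path gives
\[
 |Q(z_0+\zeta)-c|\le|Q'(z_0)e^{\lambda\zeta}|\,e^{CT},
 \qquad\zeta\in\partial\mathcal R .
\]
Here the factor $9r$ is absorbed because $T\ge\log^2R$. Define the entire
function $g$ by
\begin{equation}\label{eq:factor}
 Q(z_0+\zeta)-c=Q'(z_0)e^{\lambda\zeta}\frac{g(\zeta)}{u(\zeta)} .
\end{equation}
The maximum principle gives $|g|\le e^{CT}$ on $\mathcal R$.
Differentiating \eqref{eq:factor} at zero gives $\lambda g(0)+g'(0)=1$.
Hence $\max_{|\zeta|\le r_1}|g|\ge(|\lambda|+1/r_1)^{-1}\ge e^{-T}$.

We now apply Lemma~\ref{lem:strip} to $g,u,w$, with radius $r_1$ and
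$I=[0,r_1]$. Again $|I'|\ge4h$. So there is a column $x_*$ such that
$[x_*-h,x_*+h]\subset X+I'$. On the rectangle
\[
 \Pi=\{s\in\bbC:\ |\Re s-Y|\le3r_1,\ |\Im s|\le h\}
\]
we can therefore choose a holomorphic logarithm
\[
 H(s)=\log\bigl(Q(x_*+is)-c\bigr).
\]
With $\zeta=x_*+is-z_0$, equations \eqref{eq:Qprime} and \eqref{eq:factor}
give $H'=iw/(gu)=i(\lambda+g'/g-u'/u)$. Consequently
\begin{equation}\label{eq:Hprime}
 |H'|\ge e^{-CT},\qquad|H'-i\lambda|\le\frac{CT\log T}r
 \qquad\text{on }\Pi .
\end{equation}
Since $c$ is real, we also have
\begin{equation}\label{eq:phase}
 \Im H(y)\in\pi\bbZ\qquad\text{for every row }y\in\Pi .
\end{equation}

\smallskip
\textit{Step 2. Reflection across one row.}
Let $J$ be an integer nearest to $h\Im\lambda/\pi$. Then
\begin{equation}\label{eq:J}
 |\Im\lambda-\pi J/h|\le\frac\pi{2h},\qquad|J|\le h|\lambda|\le3hMR .
\end{equation}
Fix a row $y$ with $|y-Y|\le r_1$. For complex $\xi$ with $|\xi|\le r/2$,
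put $\zeta=\xi+i(y-Y)$, $\zeta'=\bar\xi+i(y-Y)$, and
\begin{align*}
 \psi(\xi)&=\arg Q'(z_0)+(y-Y)\Re\lambda+\xi\Im\lambda-\pi J\phi(X+\xi),\\
 E(\xi)&=e^{i\psi(\xi)}g(\zeta)\overline{u(\zeta')}
        -e^{-i\psi(\xi)}u(\zeta)\overline{g(\zeta')} .
\end{align*}
Both functions are holomorphic in $\xi$. We have
$|\phi''(X+\xi)|\le C/(hR)$, so $|J\phi''|r^2\le CT$. Taylor's formula and
\eqref{eq:J} give
\begin{equation}\label{eq:psi}
 |\Im\psi(\xi)|\le\frac\pi{2h}|\Im\xi|+CT .
\end{equation}
If $X+\xi$ is a column, then $\zeta'=\zeta$ and $\psi(\xi)$ equals
$\arg(Q'(z_0)e^{\lambda\zeta})$ modulo $\pi$. By \eqref{eq:factor},
$e^{i\psi}g\bar u$ is then a real multiple of $(V-cU)\overline U$ evaluated
at a point of $\Gamma^+$. It is therefore real, and $E(\xi)=0$.

Use the variable $s=\phi(X+\xi)-m_0$, where $m_0=\lfloor\phi(X)\rfloor$.
The inverse map $\xi(s)=a(m_0+s)^\mu-X$ is real for real $s$, and
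$|\xi(0)|\le2h$. Since $N=o(m_0)$, we have $\xi'(s)=(1+o(1))h$ for
$|s|\le N$. Choose $L\in\frac12+\bbZ$ with $N/4\le L<N/4+1$. On the square
$|\Re s|,|\Im s|\le L$ we then have $|\xi(s)|\le r/2$ and, by
\eqref{eq:psi}, $|E(\xi(s))|\le e^{CT+2|\Im s|}$. Integer values of $s$
correspond to columns. Lemma~\ref{lem:small} yields
\begin{equation}\label{eq:Esmall}
 |E(\xi)|\le e^{CT-N/12},\qquad|\xi|\le4r_1 .
\end{equation}

Now let $\xi=x_*-X+it$, where $|\Re t|\le2r_1$ and $|\Im t|\le h$. Then
$z_0+\zeta=x_*+i(y+t)$ and $z_0+\zeta'=x_*+i(y-\bar t)$. By
\eqref{eq:factor},
\[
 \exp\bigl(H(y+t)-H^*(y-t)-2\pi iJ\phi(x_*+it)\bigr)-1
 =\frac{e^{i\psi(\xi)}E(\xi)}{u(\zeta)\overline{g(\zeta')}} .
\]
By \eqref{eq:psi}, \eqref{eq:Esmall} and the choice of $x_*$, the right
side has modulus at most $\exp(CT+\pi N/1000-N/12)\le e^{-N/13}$. The range
of $t$ is connected. So there is an integer $l_y$, independent of $t$, such
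that
\begin{equation}\label{eq:reflect}
 H(y+t)-H^*(y-t)\approx2\pi iJ\phi(x_*+it)+2\pi il_y .
\end{equation}
Note that $J$ is the same for all the rows.

\smallskip
\textit{Step 3. Reflections across three rows.}
Put $\chi(t)=\Im\phi(x_*+it)$ for real $t$. The real part of
\eqref{eq:reflect} is
\[
 \Re H(y+t)-\Re H(y-t)\approx-2\pi J\chi(t).
\]
Take three consecutive rows $y<y'<y''$ nearest to $Y$, with gaps $d_1=y'-y$
and $d_2=y''-y'$. Apply this relation to the pairs $(y'',d_1)$, $(y,d_2)$
and $(y',d_1+d_2)$. The first two left sides add up to the third. Hence
\[
 J\bigl(\chi(d_1+d_2)-\chi(d_1)-\chi(d_2)\bigr)\approx0 .
\]
Suppose that $\beta\ne2$. Since also $\beta\ne1$, we have
$\phi'''(x_*)\ne0$ and
\[
 \chi(t)=\phi'(x_*)t-\tfrac16\phi'''(x_*)t^3\bigl(1+O(t^2/R^2)\bigr).
\]
The factor multiplying $J$ is then $-(1+o(1))\phi'''(x_*)d^3$, whose
modulus is comparable to a power of $R$. This forces $J=0$. We have proved
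that
\begin{equation}\label{eq:dichotomy}
 J=0\quad\text{or}\quad\beta=2 .
\end{equation}

\smallskip
\textit{Step 4. A small approximate period.}
Put $\theta=J/a^2$. In both cases of \eqref{eq:dichotomy},
$J\phi(z)=\theta z^2$. Set
\[
 H_1(s)=H(s)-i\pi\theta(x_*+is)^2,\qquad
 B(s)=H_1'(s)=H'(s)+2\pi\theta(x_*+is).
\]
If $J\ne0$, then $h$ is comparable to $1/R$. Thus \eqref{eq:J},
\eqref{eq:Hprime} and \eqref{eq:eps} give, on $\Pi$,
\begin{equation}\label{eq:Bsize}
 |\theta|R+|B|=O\Bigl(MR+\frac{\log R}h\Bigr)
 =O(R^{\beta+\gamma-1}\log R).
\end{equation}
Relation \eqref{eq:reflect} becomes
$H_1(y+t)-H_1^*(y-t)\approx2\pi i(\theta y^2+l_y)$. We differentiate it in
$t$, using Cauchy's estimate for the error, and obtain
\begin{equation}\label{eq:Breflect}
 B(s)\approx-B^*(2y-s),\qquad|\Re s-y|\le2r_1-h,\quad|\Im s|\le h/2 .
\end{equation}
Let $y,y'$ be rows within $r_1/10$ of $Y$. Two applications of
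\eqref{eq:Breflect} give
\[
 B\bigl(s+2(y'-y)\bigr)\approx-B^*(2y-s)\approx B(s),
 \qquad|\Re s-Y|\le r_1,\quad|\Im s|\le h/2 .
\]

Let $y_{n_0}$ be a row nearest to $Y$, and put $\omega=2|\sfD^ky_{n_0}|$.
This is a signed sum of $2^{k-1}$ numbers $2(y_{n+1}-y_n)$ with
$n_0\le n<n_0+k$. The partial sums, and the distances from $Y$ to the rows
$y_{n_0},\ldots,y_{n_0+k+1}$, are at most $2^{k+1}d\le r_1/10$ in modulus.
Therefore
\begin{equation}\label{eq:period}
 B(s+\omega)\approx B(s),\qquad|\Re s-Y|\le0.9\,r_1,\quad|\Im s|\le h/2 .
\end{equation}
Since $\nu\notin\bbZ$, \eqref{eq:diff} shows that $\omega$ is comparable to
$R^{1-k\gamma}$. In particular,
$N\omega/h=O(R^{2\beta-k\gamma})=o(1)$.

Fix a real $s_0$ with $|s_0-Y|\le r_1/2$. For $0\le j\le\lceil N\rceil$,
let $b_j$ be the maximum of $|B'|$ on $|s-s_0|\le3j\omega$. These disks
have radii at most $h/4$. If $j<\lceil N\rceil$ and $s$ lies in the $j$th
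disk, Cauchy's estimate gives $|B''|\le b_{j+1}/(2\omega)$ on the segment
$[s,s+\omega]$. By Taylor's formula,
\[
 |B'(s)|\le\frac{|B(s+\omega)-B(s)|}{\omega}+\frac{b_{j+1}}4 .
\]
So $b_j\le e_R+b_{j+1}/4$, where $e_R\approx0$ by \eqref{eq:period}.
Iteration gives $b_0\le2e_R+4^{-N}b_{\lceil N\rceil}$. By \eqref{eq:Bsize}
and Cauchy's estimate, $b_{\lceil N\rceil}$ is at most a power of $R$.
Hence $B'(s_0)\approx0$.

Taking $s=y=y_{n_0}$ in \eqref{eq:Breflect} gives
$\Re B(y_{n_0})\approx0$. With $\sigma=\Im B(y_{n_0})/\pi$, we conclude
that
\begin{equation}\label{eq:Bconst}
 B(s)\approx i\pi\sigma,\qquad s\in\bbR,\quad|s-Y|\le r_1/2 .
\end{equation}

\smallskip
\textit{Step 5. The exponents.}
Integrate \eqref{eq:Bconst} and use \eqref{eq:phase}. There is a real
$\sigma_0$ such that
\begin{equation}\label{eq:integer}
 \dist(\theta y_n^2-\sigma y_n-\sigma_0,\bbZ)\approx0
 \qquad\text{whenever }|y_n-Y|\le r_1/2 .
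\end{equation}
Consider the differences of orders $k$ and $k+1$ of
$\theta y_n^2-\sigma y_n$ at $n_0$. By \eqref{eq:diff} and
\eqref{eq:Bsize}, they are $O(R^{\beta+\gamma-k\gamma}\log R)=o(1)$. By
\eqref{eq:integer}, their distances to $\bbZ$ are ${}\approx0$. So both
differences are ${}\approx0$. With
\[
 Z_1=\theta b^2(2\nu)_k\,n_0^{2\nu-k},\qquad
 Z_2=\sigma b\,(\nu)_k\,n_0^{\nu-k},
\]
this says, after multiplying the second difference by $n_0$, that
\begin{align*}
 (1+o(1))Z_1-(1+o(1))Z_2&\approx0,\\
 (2\nu-k+o(1))Z_1-(\nu-k+o(1))Z_2&\approx0 .
\end{align*}
The determinant of this system tends to $\nu\ne0$. Hence $Z_1\approx0$ and
$Z_2\approx0$. Since $J$ is an integer and $(\nu)_k\ne0$, we obtain
\[
 J\,(2\nu)_k=0,\qquad\sigma\approx0 .
\]
In particular, $B(Y)\approx0$, that is,
\begin{equation}\label{eq:Hfinal}
 H'(Y)\approx-2\pi\theta(x_*+iY).
\end{equation}
If $J=0$, this contradicts the lower bound in \eqref{eq:Hprime}. Thus
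$J\ne0$. It follows that $\beta=2$ and that $2\nu$ is an integer,
necessarily odd. In case (i) we have $\beta<2$, so this is the desired
contradiction, and (i) is proved.

\smallskip
\textit{Step 6. The scales.}
We are now in case (ii) or (iii). By \eqref{eq:J},
$1\le|J|=O(R^{\rho-2})$, so $\rho\ge2$. Since $\sigma\approx0$,
\eqref{eq:integer} reads
\begin{equation}\label{eq:integer2}
 \dist\Bigl(J\frac{b^2}{a^2}n^{2\nu}-\sigma_0,\bbZ\Bigr)\approx0 .
\end{equation}
This holds on a block of consecutive $n$ whose length tends to infinity,
because $K\to\infty$. Take the difference of order $2\nu$. For every large
integer $R$ we find a fraction with denominator $O(R^{\rho-2})$ whose
distance from $(2\nu)!\,b^2/a^2$ decays faster than every power of $R$.
The fractions belonging to $R$ and $R+1$ must then coincide for large $R$.
So they are eventually constant, and $b^2/a^2$ is rational. This proves
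(ii).

For (iii), write $b^2/a^2=q/p$ in lowest terms. Apply \eqref{eq:integer2}
to some $n\equiv0$ and to some $n\equiv1\pmod p$. This gives
$\dist(Jq/p,\bbZ)\approx0$, so $p$ divides $J$. Hence
$\kappa\theta=J/p$ is a nonzero integer. Since $\rho=2$, we have
$\theta=O(1)$ and $T=o(R^2)$. Also $T\log T/r=(T/N)(\log T)/h=o(R)$ by
\eqref{eq:TN}. Thus \eqref{eq:Hprime} and \eqref{eq:Hfinal} give
\[
 \frac{Q''}{Q'}(z_0)=\lambda=2\pi i\theta z_0+o(R).
\]
Finally, \eqref{eq:factor} at $\zeta=0$ gives
\[
 |\Im(V\overline U)(z_0)|\le|U(z_0)|^2|Q(z_0)-c|
 =|W(z_0)g(0)|\le|W(z_0)|\,e^{o(R^2)} .
\]
Both estimates are uniform for $z_0\in RS$ outside a set of area at most
$2\eta R^2$. Since $\eta$ can be arbitrarily small, (iii) follows.
\end{proof}

The negative assertions on and below the hyperbola come from zero sets.

\begin{lemma}\label{lem:sparse}
If $\beta+\gamma<2$, or if $\beta+\gamma=2$ and $a^\beta b^\gamma>2$, then
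$F^2(\bbC)$ contains a real pair on $\Gamma$.
\end{lemma}

\begin{proof}
Choose one point from each pair $\pm\lambda$ of nonzero points of $\Gamma$.
Split the chosen points into $\Gamma_0$ and $\Gamma_1$ according to the
parity of $m$, where $|\Re\lambda|=am^\mu$. Put
\[
 U(z)=z\prod_{\lambda\in\Gamma_0}\Bigl(1-\frac{z^4}{\lambda^4}\Bigr),\qquad
 V(z)=\prod_{\lambda\in\Gamma_1}\Bigl(1-\frac{z^4}{\lambda^4}\Bigr).
\]
Each $\Gamma_j$ has
$n_j(t)\le(1+o(1))t^{\beta+\gamma}/(a^\beta b^\gamma)$ points in
$|z|\le t$. So $n_j(t)\le ct^2$ for large $t$, with some $c<1/2$. The
logarithm of the modulus of the corresponding product is at most
\[
 \int_0^\infty\frac{4|z|^4n_j(t)}{t(t^4+|z|^4)}\,\rmd t
 \le\pi c|z|^2+O(1).
\]
Hence $U,V\in F^2(\bbC)$. They are independent because $U(0)=0\ne V(0)$,
and $V\overline U$ vanishes on $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
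Fock functions satisfy the growth assumption of
Proposition~\ref{prop:local} with $\rho=2$ and $\tau=\pi/2$. By part (i) of
that proposition and Lemma~\ref{lem:pair}, the first assertion holds with
$c_\mu=2c'_\mu/\pi$. The second follows from Lemma~\ref{lem:sparse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Note that $\rho^*\le\beta+\gamma$. If uniqueness fails for orders less than
$\rho^*$, Lemma~\ref{lem:pair} gives a real pair on $\Gamma^+$ that
satisfies the growth assumption of Proposition~\ref{prop:local} with some
$\rho<\rho^*$. By part (ii), the lattice is resonant and
$\rho\ge2=\rho^*$. This is a contradiction.

The convergence exponent of $\Gamma$ is $\beta+\gamma$. So a canonical
product gives a nonzero entire function of order $\beta+\gamma$ that
vanishes on $\Gamma$ \cite[Theorem~2.6.5]{Boas}. This proves sharpness in
the nonresonant case. In the resonant case,
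\begin{equation}\label{eq:resonant}
 x^2,\,y^2\in\kappa\bbZ\qquad(x+iy\in\Gamma),
\end{equation}
and therefore $(1,e^{i\pi z^2/\kappa})$ is a real pair on $\Gamma$.
\end{proof}

\section{Resonant lattices}\label{sec:resonant}

In this section, we complete the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}. In the first two lemmas, the lattice is resonant
with $\kappa\le1$, and $(U,V)$ is a real pair on $\Gamma$ in $F^2(\bbC)$.
Put
\[
 L=\tfrac12\log(|U|^2+|V|^2).
\]
Proposition~\ref{prop:local}(iii) holds in all four open quadrants, as one
sees by applying it to the images of the pair under $F(z)\mapsto F(-z)$,
$F\mapsto F^*$ and their composition. It also holds for $(V,U)$.

Once this information is available, the first lemma follows from the
scaling argument in Steps 2--4 of the proof of \cite[Lemma~4.7]{CLS}. We
include the argument because it is stated there only for $\nu=1/2$.

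\begin{lemma}\label{lem:limit}
We have $\kappa=1$, and $R^{-2}L(R\,\cdot)\to\pi|xy|$ in
$W^{1,1}_{\mathrm{loc}}(\bbC)$ as $R\to\infty$. Moreover, as $z\to\infty$,
\begin{equation}\label{eq:upper}
 L(z)\le\pi|xy|+o(|z|^2),\qquad\log|W(z)|\le o(|z|^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $u_R,v_R,w_R$ denote $R^{-2}\log|F(R\,\cdot)|$ for $F=U,V,W$. By
Proposition~\ref{prop:compact}, every sequence $R\to\infty$ has a
subsequence along which these functions and their gradients converge in
$L^1_{\mathrm{loc}}$ and almost everywhere. The subharmonic limits $u,v,w$
vanish at zero and are bounded above by a multiple of $|z|^2$. Along the
subsequence,
\[
 R^{-2}L(R\,\cdot)\to\ell:=\max\{u,v\}\le\tfrac\pi2|z|^2
 \quad\text{in }L^1_{\mathrm{loc}}.
\]
Since $W/(UV)=V'/V-U'/U$, we have
$w_R-u_R-v_R=R^{-2}\log|2R\,\partial_z(v_R-u_R)|$. Therefore $w\le u+v$
almost everywhere, and
\[
 \Theta:=2\ell-w=\max\{2u-w,\,2v-w\}\ge0\quad\text{a.e.}
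\]

We have $2\partial_z(w_R-2u_R)=R^{-1}(Q''/Q')(R\,\cdot)$, and similarly
with $U,V$ interchanged. Also $2\partial_z(xy)=-iz$. The gradient of a
maximum of two Sobolev functions agrees almost everywhere with one of their
gradients. So Proposition~\ref{prop:local}(iii) gives
\[
 \nabla\Theta(z)\in\frac{2\pi}\kappa\bigl(\bbZ\setminus\{0\}\bigr)\nabla(xy)
 \quad\text{a.e.}
\]
In the first quadrant use the conformal coordinate $z^2/2=\xi+i\eta$, so
that $\eta=xy$. Then $\partial_\xi\Theta=0$ in the upper half-plane. Hence
$\Theta=\Phi(xy)$ almost everywhere in the quadrant, where $\Phi\ge0$ is
locally absolutely continuous on $(0,\infty)$ and
\begin{equation}\label{eq:slopes}
 \Phi'\in\frac{2\pi}\kappa\bigl(\bbZ\setminus\{0\}\bigr)\quad\text{a.e.}
\end{equation}

By Jensen's formula, the measures $\Delta\ell$ and $\Delta w$ have mass at
most $Ct^2$ in $D(0,t)$. The conformal map carries the measure
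$\Delta\Theta$ to $\rmd\xi\otimes\Phi''$, and the preimage of the square
$(0,t)^2$ lies in $D(0,2\sqrt t)$. So $\Phi''$ is a measure, and
\[
 t\,|\Phi''|\bigl((0,t)\bigr)\le|\Delta\Theta|\bigl(D(0,2\sqrt t)\bigr)
 \le Ct,\qquad t>0 .
\]
Thus $\Phi'$ has finite total variation. By \eqref{eq:slopes} it is
eventually constant, and the constant is positive because $\Phi\ge0$. It
follows that $\Phi(t)\ge2\pi t/\kappa-C\ge2\pi t-C$ for all $t>0$.

The same reasoning applies in each quadrant, with $|xy|$ in place of $xy$.
Therefore
\[
 w=2\ell-\Theta\le\pi(|x|-|y|)^2+C
\]
almost everywhere, and then everywhere by the submean inequality.
Proposition~\ref{prop:sector} gives $w\equiv w(0)=0$. Now
$\Phi(|xy|)=2\ell$ almost everywhere in each quadrant, so $\Phi$ is convex.
By continuity, the bound $\Phi(|xy|)\le\pi|z|^2$ holds also on the
diagonals, where it gives $0\le\Phi(t)\le2\pi t$. Hence
$0\le\Phi'\le2\pi$. In view of \eqref{eq:slopes}, $\kappa=1$ and
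$\Phi(t)=2\pi t$.

We have shown that $\ell=\pi|xy|$ and $w=0$, whatever the initial sequence.
The remaining assertions follow from Proposition~\ref{prop:compact}(ii).
\end{proof}

At $\kappa=1$, the proof in \cite{CLS} uses hyperbolas $x^2-y^2=\text{const}$
that carry on the order of $R^2$ lattice points in $D(0,R)$. For $\nu>1/2$
there are no such hyperbolas. We use instead the asymptotic values of $Q$.

\begin{lemma}\label{lem:basis}
The span of $U,V$ has a basis $G_\pm=g_\pm e^{\pm i\pi z^2/2}$, where
$g_\pm$ are entire and $\log|g_\pm(z)|\le o(|z|^2)$ as $z\to\infty$ in
$\Re z\ge0$.
\end{lemma}

\begin{proof}
The $W^{1,1}$ norm on a segment or a circle controls the supremum norm
there. Apply Lemma~\ref{lem:limit} with $R=2^j$ and use Fubini's theorem in
polar coordinates. We obtain radii $t_j\in[2^j,2^{j+1}]$ and angles
$\alpha_j\to\pi/4$ such that $L=\pi|xy|+o(4^j)$ uniformly on the circle
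$|z|=t_j$ and on the segment $e^{i\alpha_j}[2^j,2^{j+2}]$. On these curves,
\eqref{eq:upper} gives
\begin{equation}\label{eq:spherical}
 \frac{|Q'|}{1+|Q|^2}=|W|e^{-2L}\le\exp\bigl(-2\pi|xy|+o(|z|^2)\bigr).
\end{equation}

Join $t_je^{i\alpha_j}$ radially to $t_{j+1}e^{i\alpha_j}$, and then by the
short circular arc to $t_{j+1}e^{i\alpha_{j+1}}$. On the resulting path to
infinity, $2xy=(1-o(1))|z|^2$. By \eqref{eq:spherical}, $Q$ has a limit $c$
in the Riemann sphere along this path. Writing $[\cdot,\cdot]$ for the
chordal distance, we also have
$[Q(t_je^{i\alpha_j}),c]\le\exp(-\pi t_j^2+o(t_j^2))$.

Let $z=t_je^{i\alpha}$ with $0\le\alpha\le\pi/2$. For $\alpha'$ between
$\alpha_j$ and $\alpha$, concavity gives
$\sin2\alpha'\ge\sin2\alpha-o(1)$. Integrating \eqref{eq:spherical} along
this arc, we get
\[
 [Q(z),c]\le\exp\bigl(-2\pi xy+o(t_j^2)\bigr).
\]
Put $G_+=V-cU$, or $G_+=U$ if $c=\infty$. Then $|G_+|$ is a constant
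multiple of $[Q,c]e^L$. So $g_+=G_+e^{-i\pi z^2/2}$ satisfies
$|g_+|=|G_+|e^{\pi xy}\le e^{o(t_j^2)}$ on the quarter circle. By
\eqref{eq:upper}, $\log|g_+|\le o(|z|^2)$ on the axes and in the fourth
quadrant. Since $t_{j+1}\le4t_j$, the maximum principle in the quarter
disks extends this bound to the first quadrant. The function $G_-$ is
constructed in the same way, starting from the fourth quadrant.

Suppose that $G_+$ and $G_-$ are proportional. Then
$\log|G_+|\le-\pi|xy|+o(|z|^2)$ in $\Re z\ge0$. Hence
$|G_+(\sqrt s)\sin\pi s|\le e^{\pi|\Im s|/2+o(|s|)}$ in $\Re s\ge0$.
Proposition~\ref{prop:carlson} gives $G_+\equiv0$, which contradicts the
independence of $U,V$.
\end{proof}

\begin{lemma}\label{lem:endpoint}
If the lattice is resonant and $\kappa\le1$, then $F^2(\bbC)$ contains no
real pair on $\Gamma$.
\end{lemma}

\begin{proof}
Suppose that $(U,V)$ is such a pair. Then $\kappa=1$ by
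Lemma~\ref{lem:limit}. In the basis of Lemma~\ref{lem:basis},
\[
 \Im(V\overline U)=A_+|G_+|^2+A_-|G_-|^2+\Im(A_0G_+\overline{G_-}),
\]
where $A_\pm\in\bbR$ and $A_0\in\bbC$ are not all zero. For large $R$, we
have $|G_+|\le1$ and $|G_+G_-|\le e^{o(R^2)}$ on the square $[R,2R]^2$. By
Proposition~\ref{prop:local}(iii) and Lemma~\ref{lem:limit}, this square
contains a point where $|\Im(V\overline U)|\le e^{o(R^2)}$ and $L\ge2R^2$.
Since $|G_+|+|G_-|$ is comparable to $e^L$, we have $|G_-|\ge e^{R^2}$ at
that point. Therefore $A_-=0$. The fourth quadrant gives $A_+=0$.

Thus $A_0\ne0$, and we absorb it into $G_+$. Then
$G_+\overline{G_-}=e^{i\pi(x^2-y^2)}g_+\overline{g_-}$ is real on $\Gamma$.
By \eqref{eq:resonant}, so is $g_+\overline{g_-}$. For each row
$y_n=bn^\nu$, the entire function
\[
 E_n(\xi)=g_+(\xi+iy_n)\,g_-^*(\xi-iy_n)-g_-(\xi+iy_n)\,g_+^*(\xi-iy_n)
\]
vanishes at $a\sqrt m$ for all $m\ge1$, and $\log|E_n(\xi)|\le o(|\xi|^2)$
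in $\Re\xi\ge0$. Proposition~\ref{prop:carlson}, applied to
$E_n(a\sqrt s)$, gives $E_n\equiv0$.

The meromorphic function $f=g_+/g_-$ therefore satisfies
$f(z+2iy_n)=f^*(z)$ for every $n$. As in \cite{Jaming,Wellershoff,Liehr},
two reflections give a period: each $2i(y_{n+1}-y_n)$ is a period of $f$.
So is $2i\sfD^ky_n$ for every $k\ge1$. For $k>\nu$, these periods are
nonzero and tend to zero by \eqref{eq:diff}. Hence $f$ is a nonzero
constant.

Consequently both functions $g_-e^{\pm i\pi z^2/2}$ belong to $F^2(\bbC)$.
The pointwise bound for Fock functions gives
$\log|g_-|\le\frac\pi2(|x|-|y|)^2+C$. By Proposition~\ref{prop:sector},
$g_-$ is a nonzero constant. This is impossible, since
$e^{i\pi z^2/2}\notin F^2(\bbC)$: its squared modulus times the Gaussian
weight is $e^{-\pi(x+y)^2}$, which is not integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:pair}, we must decide whether $F^2(\bbC)$ contains a real
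pair on $\Gamma$.

If $\beta+\gamma<2$, Lemma~\ref{lem:sparse} supplies one. If $\nu$ is an
integer, $(1,e^{\pi z/b})$ is one, and if $\mu$ is an integer,
$(1,e^{i\pi z/a})$ is one. This proves (i).

Let $\beta+\gamma>2$ and $\mu,\nu\notin\bbZ$. If the lattice is not
resonant, there is no real pair, by Proposition~\ref{prop:local}(ii) with
$\rho=2$. If it is resonant and $\kappa\le1$, there is none by
Lemma~\ref{lem:endpoint}. If it is resonant and $\kappa>1$, the functions
$e^{\pm i\pi z^2/(2\kappa)}$ lie in $F^2(\bbC)$, and they form a real pair
by \eqref{eq:resonant}. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The three explicit pairs in the preceding proof, the last one with
$\kappa=s^2$, show that the three listed sets fail. So do their subsets.
Conversely, if the lattice fails, then by Theorem~\ref{thm:main} either one
exponent is an integer, or the lattice is resonant with $\kappa>1$. In the
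second case \eqref{eq:resonant} gives the third inclusion, with
$s=\sqrt\kappa$.
\end{proof}

\begin{remark}
Samples outside the first quadrant were used only to prove uniqueness for
resonant lattices. The uniqueness assertion of Theorem~\ref{thm:critical},
and that of Theorem~\ref{thm:main} for nonresonant lattices, remain true
for the smaller set $\{(am^\mu,bn^\nu):m,n\ge1\}$.
\end{remark}

\end{document}
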